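# Nearly Tight Bit Complexity of Distributed Support Vector Machines on Networks of at Least Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the number of bits needed to train a support vector machine on horizontally partitioned data is determined up to logarithmic factors, in the worst case over the data and the penalty parameter. The samples lie in the unit ball of $\mathbb R^d$, the optimal weight vector has norm at most $R$, and the relative accuracy is $\varepsilon$, where $R\ge4$ and $\varepsilon\le1/8$. The nodes share random bits and may store the classifier as a sum of local vectors. Put $\kappa=R/\varepsilon$ and $\mathcal B=\min\{d^2,\kappa\sqrt d,\kappa^2\}$. It is first proved that $\mathcal B$ bits per node, times logarithmic factors, suffice on every connected network. Then it is proved that, on every network with at least $5\log_2\mathcal B$ nodes, some node must send $\Omega(\mathcal B/\log^9\mathcal B)$ bits. The lower bound holds for all randomized protocols, with arbitrary messages and any number of rounds.

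## I. Introduction

Support vector machines (SVMs) [2] are often trained on data that are spread over a network. Shipping the samples, or even the support vectors, can be too expensive. Consensus methods [3] and the primal-dual gradient flow of Bansode, Bahadure and Singh [1] therefore exchange only optimization variables. The purpose of these methods is to save communication, but a convergence proof does not tell how much communication is unavoidable. A node knows all of its own data and can encode them in any way, so a satisfactory lower bound must cover much more than gradient methods.

### A. Relevant Literature

Cutting plane methods solve distributed convex problems with about $d^2$ bits per node, as observed by Tsitsiklis and Luo [4]. Their lower bound is only linear in $d$. For the hard-margin SVM and the $\nu$-SVM, Jin, Huang and Li [5] give a primal-dual algorithm whose cost per node is about $d$ plus $\sqrt d$ times a factor that depends on the margin and the accuracy. The lower bound of [6], with which they compare it, is at most of order $d$ per node.

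The stronger lower bounds known to us restrict the protocol or demand very high precision:

- The round bounds of [7] restrict how the nodes form their iterates.
- For margin $\gamma$, the deterministic complexity in matrix-vector products is $\gamma^{-2/3}$ up to logarithms [8], [9]. In that model the algorithm sees the data only through such products.
- Dagan, Kur and Shamir [10] show that $d^2$ bits are needed at margin $d^{-3/2}$ when communication goes in one direction only.
- The quadratic bounds of [11] concern exact solutions of linear systems.

### B. Motivation and Contribution

This paper asks how many bits the best distributed SVM algorithm sends. With $\kappa=R/\varepsilon$, the worst-case answer is as follows, up to logarithmic factors.

| Dimension | Bits per node |
|---|---|
| $d\le\kappa^{2/3}$ | $d^2$ |
| $\kappa^{2/3}\le d\le\kappa^2$ | $\kappa\sqrt d$ |
| $d\ge\kappa^2$ | $\kappa^2$ |

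The upper bound (Theorem III.5) holds on every connected network with shared randomness. In the last row, the classifier remains stored as a sum of local vectors. The lower bound (Theorem IV.7) assumes $R\ge4$, $\varepsilon\le1/8$ and at least $5\log_2\mathcal B$ nodes, and it uses the penalty parameter $R^2/\varepsilon$.

The lower bound is the main result. It rests on the fact that $O(\log k)$ nodes, each holding a random $k\times k$ unitary matrix, must reveal nearly $k^2$ bits to solve a linear system built from the product of these matrices. The proof uses the corruption method [12] and a decomposition of product sets in the spirit of [13]. Long group products were used as hard inputs in [14].

As for the upper bound, the first row is classical, and the second is essentially that of [5], adapted to the soft-margin problem. A single algorithm gives the second and third rows. It combines randomized inner products [15] with variance reduction [16], [17]. Its analysis follows the splitting into passive subsystems used in [1], but no result of [1] is needed.

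Section II defines the model, Section III proves the upper bound, Section IV proves the lower bound, and Section V concludes.

## II. Preliminaries

### A. Support Vector Machine problem

There are $n$ samples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ with $\|x_i\|\le1$, and both labels occur. Write $z=(w,b)$, $a_i=y_i(x_i,1)$ and $h_i(z)=1-\langle a_i,z\rangle$. The problem is to minimize
$$P(z)=\tfrac12\|w\|^2+C\sum_{i=1}^n (h_i(z))_+ .$$
Let $z^*=(w^*,b^*)$ be a minimizer, with value $P^*$. Fix $R\ge1$ and $0<\varepsilon\le1/8$. An instance is *admissible* if $\|w^*\|\le R$. A point $z$ is an *$\varepsilon$-solution* if $P(z)\le(1+\varepsilon)P^*$.

Clipping $b^*$ to $[-R-1,R+1]$ increases no loss, so we take $\|z^*\|^2\le5R^2$. Also,
$$\min\{C,1/8\}\le P^*\le Cn. \tag{1}$$
The upper bound is $P(0)$. For the lower bound, two samples with opposite labels have total hinge loss at least $1$ whenever $\|w\|\le1/2$.

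### B. Distributed Support Vector Machines

*1) Data partitioning.* The network is a connected graph with $m$ nodes. Each sample is stored at one node, and a node may store none. The graph and $n,d,C,R,\varepsilon$ are known to all nodes.

*2) Protocols.* The nodes share a source of randomness, and local computation with real numbers is free. A bit sent by a node reaches all of its neighbors. The next sender and the stopping time are determined by the earlier bits and the shared randomness.

At the end, each node outputs a vector, called its *share*. A protocol is *correct* if, on every admissible instance, the shares add up to an $\varepsilon$-solution with probability at least $2/3$. This covers protocols in which one node outputs the classifier, and protocols in which each node outputs the dual coefficients of its own samples. The *cost* is the largest number of bits sent by one node, in the worst case.

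Put $N=2nm\kappa(C+1/C)$. Numbers of size $N^{O(1)}$, one per node, can be added along a spanning tree and the total announced, with error $N^{-c}$ for any fixed $c$. This operation is called a *global sum*, and it costs $O(\log N)$ bits.

## III. Problem Formulation and Primal-Dual Algorithm

### A. Lagrangian formulation

For $S>0$, define
$$Q=\Big\{p\in\mathbb R^n:\ 0\le p_i\le C/S,\ \sum_i p_i\le1\Big\},\qquad \mathcal L(z,p)=\frac{\|w\|^2}{2S}+\langle p,h(z)\rangle ,$$
and $f(z)=\max_{p\in Q}\mathcal L(z,p)$. Let $P_\tau(z)=\frac12\|w\|^2+C\sum_i(h_i(z)-\tau)_+$. Since $h_i(z)-\tau=(1-\tau)h_i(z/(1-\tau))$,
$$P_\tau(z)\ge(1-\tau)^2P\big(z/(1-\tau)\big),\qquad 0\le\tau<1. \tag{2}$$

**Lemma III.1.** *Let $4P^*\le S\le8P^*$. Then $z^*$ minimizes $f$. If $f(z)\le f(z^*)+\varepsilon_1$, then $P_{2\varepsilon_1}(z)\le(1+8\varepsilon_1)P^*$.*

*Proof.* Linear programming duality gives $Sf(z)=\min_{\tau\ge0}[S\tau+P_\tau(z)]$. By (2), $P_\tau(z)\ge(1-2\tau)P^*$ for $\tau<1$, and this is trivial for $\tau\ge1$. Hence $S\tau+P_\tau(z)\ge P^*+S\tau/2$, and $Sf(z^*)=P^*$ is the minimum of $Sf$. Under the second assumption, the minimizing $\tau$ satisfies $\tau\le2\varepsilon_1$ and $P_\tau(z)\le P^*+\varepsilon_1S$. Finally, $P_\tau$ is nonincreasing in $\tau$. ∎

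Put $\Lambda=\log(n+1)$ and $p_0=1-\sum_{i\ge1}p_i$, and let
$$\Psi(u)=\max_{p\in Q}\Big[\langle p,u\rangle-\Lambda-\sum_{i=0}^np_i\log p_i\Big].$$
Then $\Psi(0)\le0$, and $\Psi(u)\ge\langle p,u\rangle-\Lambda$ for $p\in Q$. Negative entropy is $1$-strongly convex in the $\ell_1$ norm, so
$$\Psi(u+v)\le\Psi(u)+\langle\nabla\Psi(u),v\rangle+\tfrac12\|v\|_\infty^2. \tag{3}$$

### B. Primal-dual dynamics

The flow $\dot z=-\nabla_z\mathcal L(z,p)$, $\dot u=h(z)$, $p=\nabla\Psi(u)$ is discretized as follows. There are $T$ steps, divided into epochs of length $\ell$. During an epoch, all nodes know an anchor $\bar z$. At the end of the epoch, $\bar z$ is replaced by the average of its iterates. Initially $z_0=\bar z=0$ and $u_0=0$.

Let $\psi_t$ be shared independent standard Gaussian vectors in $\mathbb R^{d+1}$, and let $\eta,\theta>0$. The two subsystems are
$$H_1:\quad z_t=\arg\min_z\Big[\mathcal L(z,p_t)+\frac{(1-\ell^{-1})\|z-z_{t-1}\|^2+\ell^{-1}\|z-\bar z\|^2}{2\eta}\Big],$$
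$$H_2:\quad p_t=\nabla\Psi\big(u_{t-1}+\theta h(\bar z)\big),\qquad u_t=u_{t-1}+\theta\hat h_t .$$
They are connected through the estimate
$$\hat h_{t,i}=h_i(\bar z)-\langle a_i,\psi_t\rangle\langle\psi_t,z_t-\bar z\rangle. \tag{4}$$
In each step the quantities are computed in the order $p_t,z_t,\hat h_t,u_t$.

The iterate $z_t$ is a fixed linear function of $z_{t-1}$, $\bar z$ and $\sum_ip_{t,i}a_i$. It can therefore be maintained in shares without communication. The estimate (4) needs a single global sum.

### C. Passivity of the subsystems

*1) System $H_1$ is passive.* Let $V(z)=\|z-z^*\|^2/(2\eta)$. At the boundary between two epochs, define the storage $V_{H_1}=(1-\ell^{-1})V(z_t)+V(\bar z)$, using the new anchor.

**Proposition III.2.** *Over an epoch with anchor $\bar z$, the storage $V_{H_1}$ increases by at most*
$$\sum_t\Big[\mathcal L(z^*,p_t)-\mathcal L(z_t,p_t)-\frac{\|z_t-\bar z\|^2}{2\eta\ell}\Big].$$

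*Proof.* The function minimized in $H_1$ is $1/\eta$-strongly convex. Its value at $z^*$ therefore exceeds its value at $z_t$ by at least $V(z_t)$. This shows that $V(z_t)-(1-\ell^{-1})V(z_{t-1})-\ell^{-1}V(\bar z)$ is at most the $t$-th bracket. Sum over the epoch. By convexity, $\ell^{-1}\sum_tV(z_t)$ is at least the value of $V$ at the new anchor. ∎

*2) System $H_2$ is passive up to its prediction error.*

**Proposition III.3.** *For every $p\in Q$,*
$$\sum_{t=1}^T\langle p-p_t,\hat h_t\rangle\le\frac\Lambda\theta+\frac\theta2\sum_{t=1}^T\|\hat h_t-h(\bar z)\|_\infty^2 ,$$
*where $\bar z$ is the anchor in force at step $t$.*

*Proof.* Put $u'=u_{t-1}+\theta h(\bar z)$. Convexity gives $\Psi(u')\le\Psi(u_{t-1})+\langle p_t,u'-u_{t-1}\rangle$. Together with (3) at $u'$, this yields
$$\Psi(u_t)-\Psi(u_{t-1})\le\theta\langle p_t,\hat h_t\rangle+\tfrac{\theta^2}2\|\hat h_t-h(\bar z)\|_\infty^2 .$$
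Sum over $t$ and use $\Psi(u_T)-\Psi(0)\ge\langle p,u_T\rangle-\Lambda$. ∎

### D. Analysis of the feedback interconnection

Let $\xi_t=h(z_t)-\hat h_t$. Given $\psi_1,\dots,\psi_{t-1}$, it has mean zero. We have $\mathbb E\max_i\langle a_i,\psi_t\rangle^4=O(\Lambda^2)$. By the Cauchy–Schwarz inequality, both $\|\xi_t\|_\infty^2$ and $\|\hat h_t-h(\bar z)\|_\infty^2$ have conditional mean at most $c_0\Lambda\|z_t-\bar z\|^2$, where $c_0$ is an absolute constant. Choose
$$\eta=\frac{R}{\Lambda\sqrt\ell},\qquad\theta=\frac1{2c_0\Lambda\ell\eta}.$$

**Proposition III.4.** *Let $4P^*\le S\le8P^*$. Let $\hat z$ be the average of all iterates and $\bar z_{\rm end}$ the average over the last epoch. Then*
$$\mathbb E[f(\hat z)-f(z^*)]=O(\Lambda R\sqrt\ell/T),\qquad\mathbb E\|\bar z_{\rm end}-z^*\|^2=O(R^2).$$

*Proof.* For $p\in Q$,
$$\mathcal L(z_t,p)-\mathcal L(z^*,p_t)=[\mathcal L(z_t,p_t)-\mathcal L(z^*,p_t)]+\langle p-p_t,\hat h_t\rangle+\langle p-p_t,\xi_t\rangle .$$
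Sum over $t$ and maximize over $p$. The left side becomes at least $T[f(\hat z)-f(z^*)]$. On the right, the first two sums are bounded by Propositions III.2 and III.3. For the third, $\mathbb E\langle p_t,\xi_t\rangle=0$, and repeated use of (3) gives
$$\mathbb E\max_{p\in Q}\sum_t\langle p,\xi_t\rangle\le\frac{\Lambda+\mathbb E\Psi(\theta\sum_t\xi_t)}\theta\le\frac\Lambda\theta+\frac\theta2\sum_t\mathbb E\|\xi_t\|_\infty^2 .$$
By the choice of $\theta$, the dissipation of $H_1$ absorbs both sums of squares. Hence
$$T\,\mathbb E[f(\hat z)-f(z^*)]+\mathbb EV(\bar z_{\rm end})\le\frac{5R^2}\eta+\frac{2\Lambda}\theta=O(\Lambda R\sqrt\ell).$$
Both terms on the left are nonnegative, which proves both claims. ∎

**Theorem III.5.** *Let $R\ge1$, $\varepsilon\le1/8$ and $C>0$. On every connected network, there is a correct protocol of cost $O(\mathcal B\log^5N)$.*

*Proof.* We first attain $\min\{\kappa\sqrt d,\kappa^2\}$ and then $d^2$.

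*Parameters.* Put $\varepsilon_1=\varepsilon/100$, and let $c_1$ be a large constant.

- If $d\le\kappa^2$, let $\ell=d$, and let $T$ be the least multiple of $d$ that is at least $c_1\Lambda\kappa\sqrt d$. Announcing all anchors takes $O(T)$ global sums.
- If $d>\kappa^2$, let $\ell=T=\lceil(c_1\Lambda\kappa)^2\rceil$. No anchor is announced, and $\hat z=\bar z_{\rm end}$.

Suppose that $4P^*\le S\le8P^*$. By Proposition III.4 and Markov's inequality, $f(\hat z)\le f(z^*)+\varepsilon_1$ with probability at least $0.9$. In the second case, also $\|\hat z\|\le c_2R$ with probability at least $0.9$, for a constant $c_2$.

*Finite precision.* The coordinates of $\nabla\Psi(u)$ are $\min\{C/S,e^{u_i-\tau}\}$, where $\tau\in[0,\|u\|_\infty+\Lambda]$ is the value for which they and $e^{-\tau}$ sum to $1$. Bisection finds $p_t$ with $\ell_1$ error $N^{-c}$ in $O(\log N)$ global sums.

All iterates and their shares have norm $N^{O(1)}$. Rounding $p_t$, the sum in (4) and the anchors therefore adds at most $N^{O(1)-c}$ to the expected inequalities above, which is negligible for large $c$. With probability at least $0.99$, no Gaussian inner product exceeds $N^{O(1)}$. If one does, the run is abandoned. One run thus costs $O(T\log^2N)$ bits.

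*Choice of $S$.* By (1), trying $O(\log N)$ powers of two includes a suitable $S$. For each resulting candidate, the nodes estimate every $h_i$ within $\varepsilon_1$, and $\|w\|^2$ within a factor $1\pm\varepsilon_1$.

If $d\le\kappa^2$, they simply announce the candidate. Otherwise they announce $b$ and $O(\kappa^2\log N)$ fresh Gaussian projections of $w$. By the Johnson–Lindenstrauss lemma, with probability at least $0.99$ these give $\|w\|^2$ as required and every $\langle x_i,w\rangle$ within $\varepsilon_1\|w\|/(3c_2R)$, for all candidates. Candidates whose estimated norm exceeds $2c_2R$ are discarded.

The estimated value of $P_{3\varepsilon_1}$ then lies between $(1-\varepsilon_1)P_{4\varepsilon_1}$ and $(1+\varepsilon_1)P_{2\varepsilon_1}$. The nodes take the candidate with the least estimate and divide it by $1-4\varepsilon_1$. By Lemma III.1 and (2), the result is an $\varepsilon$-solution. The total failure probability is below $1/3$.

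*The bound $d^2$.* Apply the center of gravity method to the ball of radius $4R$ in $\mathbb R^{d+1}$. A value and a subgradient of $P$ take $d+2$ global sums. By (1) and the Lipschitz continuity of $P$, a ball of radius $N^{-O(1)}$ around $z^*$ consists of $\varepsilon/4$-solutions. A cut by a rounded subgradient retains this ball unless the query point is an $\varepsilon/2$-solution. By Grünbaum's inequality, every cut multiplies the volume by at most $1-1/e$. So the best of the first $O(d\log N)$ query points is an $\varepsilon$-solution. ∎

## IV. Lower Bound for Arbitrary Protocols

Throughout this section, $k$ is a sufficiently large integer and $r=\lceil9\log_2k\rceil$. The matrices $U_1,\dots,U_r$ belong to the unitary group $\mathrm U(k)$, and $g=U_r\cdots U_1$. One may view $g$ as the gain of a lossless loop with $r$ stages. The word *uniform* refers to the unitarily invariant probability measure. For $0<s<1$, put
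$$\omega_s(g)=\frac{1-s^2}{|\det(I-sg)|^2},\qquad s_0=1-k^{-1},\qquad s_1=1-k^{-7}.$$

The weight $\omega_{s_0}$ is at least of order $k^{-2}$ on most matrices. The weight $\omega_{s_1}$ is concentrated on matrices with an eigenvalue very close to $1$. It will be shown that every large product set carries, up to a constant factor and a small error, at least as much of the second weight as of the first. A short transcript therefore cannot exclude such an eigenvalue. A solution of the SVM instance constructed below excludes almost all of the weight $\omega_{s_1}$.

### A. A loop with a known part

Let $K,K'\subset\mathbb C^k$ be subspaces of dimension $t<k$. Let $A$ map $K$ isometrically onto $K'$ and vanish on $K^\perp$. Let $X$ map $K^\perp$ isometrically onto $K'^\perp$ and vanish on $K$. Define
$$\Theta_s=s\,\mathrm{pr}_{K^\perp}(I-sA)^{-1}:\ K'^\perp\to K^\perp ,$$
where $\mathrm{pr}$ denotes orthogonal projection. This is the characteristic function of operator theory [18]. Sylvester's determinant identity gives
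$$\det(I-s(A+X))=\det(I-sA)\,\det(I-\Theta_sX). \tag{5}$$

For a unit vector $x\in K'^\perp$, put $y=(I-sA)^{-1}x$. The sum $y=x+sAy$ is orthogonal, so $\|y\|^2=1+s^2\|y\|^2-\|\Theta_sx\|^2$. Hence
$$1-\|\Theta_sx\|^2=(1-s^2)\|(I-sA)^{-1}x\|^2,\qquad\|\Theta_s\|\le s. \tag{6}$$
Determinant averages of the kind used next appear in [19].

**Lemma IV.1.** *If $X$ is uniform, then $\mathbb E\,\omega_{s_1}(A+X)\ge e^{-2}\,\mathbb E\,\omega_{s_0}(A+X)$. Also, each $\omega_s$ has mean $1$ on $\mathrm U(k)$.*

*Proof.* Expand $\det(I-\Theta_sX)^{-1}=\sum_{j\ge0}\operatorname{tr}\mathrm{Sym}^j(\Theta_sX)$. The symmetric powers are inequivalent irreducible representations. With $x$ uniform on the unit sphere of $K'^\perp$, Schur orthogonality gives
$$\mathbb E_X|\det(I-\Theta_sX)|^{-2}=\sum_{j\ge0}\frac{\operatorname{tr}\mathrm{Sym}^j(\Theta_s^*\Theta_s)}{\dim\mathrm{Sym}^j}=\sum_{j\ge0}\mathbb E_x\|\Theta_sx\|^{2j}.$$
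Writing $\operatorname{adj}$ for the adjugate, (5) and (6) now give
$$\mathbb E_X\,\omega_s(A+X)=\mathbb E_x\|\operatorname{adj}(I-sA)\,x\|^{-2}. \tag{7}$$
The case $t=0$ proves the second claim.

Let $M=(I-s_1A)(I-s_0A)^{-1}$. By von Neumann's inequality [18], a function holomorphic near the closed unit disc, applied to a contraction, has norm at most its maximum modulus on that disc. Thus $\|M\|\le(1+s_1)/(1+s_0)\le1+1/k$, and $\|\operatorname{adj}M\|\le\|M\|^{k-1}\le e$. Since $\operatorname{adj}(I-s_1A)=\operatorname{adj}(M)\operatorname{adj}(I-s_0A)$, the first claim follows from (7). ∎

### B. A long loop forgets its input

A random isometry $X$ between two complex spaces of dimension $\nu\in[k/2,k]$ is called *spread* if the following holds. For every orthonormal pair $(x,v)$, the law of $(Xx,Xv)$ is at most $e^{k/40}$ times the uniform law on orthonormal pairs.

**Lemma IV.2.** *Let $X_1,\dots,X_r$ be independent, spread and composable. Let $\phi$ be a positive $C^1$ function on the unit sphere of the last space, with $\|\nabla\log\phi\|\le2k^8$. Then, for every unit vector $x$,*
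$$\tfrac12\int\phi\ \le\ \mathbb E\,\phi(X_r\cdots X_1x)\ \le\ 2\int\phi ,$$
*where the integral is taken with respect to the uniform law.*

*Proof.* Normalize so that $\int\phi=1$. For an orthonormal pair $(x,v)$, let $\partial_v\phi(x)$ be the derivative of $\phi(x\cos\alpha+v\sin\alpha)$ at $\alpha=0$. Say that $\phi$ has *slope* at most $L$ if $|\partial_v\phi(x)|\le L(\phi(x)+1)$ for all such pairs.

Let $X$ be spread, and put $\tilde\phi(x)=\mathbb E\phi(Xx)$, so that $\int\tilde\phi=1$. We claim that if $\phi$ has slope at most $L$, then $\tilde\phi$ has slope at most $L/2$.

For each $y$, choose a unit vector $u(y)\in y^\perp$ along the component of $\nabla\phi(y)$ in $y^\perp$. With $(y,v')=(Xx,Xv)$,
$$\partial_v\tilde\phi(x)\le\tfrac L4(\tilde\phi(x)+1)+L\,\mathbb E\big[(\phi(y)+1)\,\mathbf 1\{\operatorname{Re}\langle u(y),v'\rangle>\tfrac14\}\big].$$
On the unit sphere of $\mathbb R^D$, a given coordinate exceeds $1/4$ with probability at most $e^{-D/32}$ [20]. Use this with $D=2\nu-2$. As $X$ is spread and $\int(\phi+1)=2$, the last expectation is at most
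$$2e^{k/40}e^{-(k-2)/32}\le1/4 .$$
The same bound applies to $-v$, which proves the claim.

After $r$ steps, the function $F(x)=\mathbb E\phi(X_r\cdots X_1x)$ has slope at most $2k^82^{-r}\le2/k$. Any two unit vectors are joined by two quarter circles through a unit vector orthogonal to both. Along these arcs, position and velocity form an orthonormal pair. So $\log(F+1)$ varies by at most $2\pi/k$. Since $\int F=1$, the lemma follows. ∎

**Proposition IV.3.** *If $X=X_r\cdots X_1$ with independent spread factors, then*
$$\mathbb E\,\omega_{s_1}(A+X)\ge\tfrac1{30}\,\mathbb E\,\omega_{s_0}(A+X).$$

*Proof.* For an invertible map $M$ on $\mathbb C^\nu$, computing the volume of $\{\|Mx\|\le1\}$ in polar coordinates gives $|\det M|^{-2}=\mathbb E_x\|Mx\|^{-2\nu}$. Therefore
$$|\det(I-\Theta_sX)|^{-2}=\mathbb E_x\,\phi_x(Xx),\qquad\phi_x(y)=\|x-\Theta_sy\|^{-2\nu},$$
with $x$ uniform on the unit sphere of $K^\perp$. For $s\le s_1$, (6) gives $\|\nabla\log\phi_x\|\le2\nu/(1-s)\le2k^8$. By Lemma IV.2 and (5), $\mathbb E\,\omega_s(A+X)$ is within a factor $2$ of its value for uniform $X$. Now use Lemma IV.1 and $4e^2<30$. ∎

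### C. Large product sets contain nearly singular loops

**Proposition IV.4.** *Let $F_1,\dots,F_r:\mathrm U(k)\to[0,1]$ be measurable, with $\prod_j\int F_j\ge e^{-k^2/700}$. If the $U_j$ are independent, with densities proportional to the $F_j$, then*
$$\mathbb E\,\omega_{s_1}(g)\ge\tfrac1{30}\,\mathbb E\min\{\omega_{s_0}(g),1\}-k^{-3}.$$

*Proof.* A *configuration of rank $t$* consists of:

- subspaces $K_0,\dots,K_r\subset\mathbb C^k$ of dimension $t$;
- isometries $K_{j-1}\to K_j$;
- measurable functions $F_j:\mathcal G_j\to[0,1]$ with uniform means $M_j>0$, where $\mathcal G_j$ is the set of unitary matrices that extend the $j$-th isometry.

Under its law, the $U_j\in\mathcal G_j$ are independent with densities $F_j/M_j$. Its *deficiency* is $\sum_j\log(1/M_j)\ge0$. Put
$$\Phi=\tfrac1{30}\min\{\omega_{s_0},1\}-\omega_{s_1}\le1,\qquad\zeta=e^{-k/80}+r^2e^{-k/(160r)}.$$

We prove the following by induction on the integer $a\ge0$: if $t+2a\le k/2$ and the deficiency is less than $ak/160$, then $\mathbb E\Phi(g)\le a\zeta$. Taking $t=0$ and $a=\lfloor k/4\rfloor$ then gives the proposition. The case $a=0$ is vacuous.

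*Splitting one factor.* Fix $j$ and a dense sequence $\pi_1,\pi_2,\dots$ of orthonormal pairs in $K_{j-1}^\perp$. Start with $F=F_j$. At stage $i$, remove from $F$ its restriction $F_{j,i}$ to the set
$$\{U:\ \mathbb E_{\rm unif}[F\mid U\pi_i]>e^{k/80}M_j\}.$$
Let $F_j^\circ$ be what remains after all stages. Since $F$ only decreases, $\mathbb E_{\rm unif}[F_j^\circ\mid U\pi_i]\le e^{k/80}M_j$ for every $i$.

Suppose that $\int F_j^\circ\ge e^{-k/80}M_j$. Then, under the density proportional to $F_j^\circ$, the restriction of $U_j$ to $K_{j-1}^\perp$ is spread. Indeed, the required bound holds for each $\pi_i$, and it passes to all pairs by weak convergence.

The product of the factors splits as
$$\prod_jF_j=\prod_jF_j^\circ+\sum_{j,i}F_1^\circ\cdots F_{j-1}^\circ\,F_{j,i}\,F_{j+1}\cdots F_r. \tag{8}$$
Below, all masses are divided by $\prod_jM_j$.

*The first term of (8).* If $\int F_j^\circ\ge e^{-k/80}M_j$ for every $j$, this term contributes at most $0$ to $\mathbb E\Phi$. This follows from Proposition IV.3, with $A$ the composition of the fixed isometries. Otherwise its mass, and hence its contribution, is at most $e^{-k/80}$.

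*The term $(j,i)$.* Propagate $\pi_i$ forward through $U_j,\dots,U_r$ and backward through $U_{j-1}^{-1},\dots,U_1^{-1}$. Condition on all the resulting pairs. Under the uniform law, these $r$ pairs are independent and uniform. Given them, the matrices are independent and uniform on smaller sets of extensions.

Every fiber of positive weight is therefore a configuration of rank $t+2$. Its $l$-th mean $M_l'$ depends only on the pairs entering and leaving $U_l$. By construction, $M_j'>e^{k/80}M_j$.

Call a fiber *bad at $l$*, for $l\ne j$, if $M_l'<e^{-k/(160r)}M_l$. To bound the mass of these fibers, integrate $\prod_{l'}(M_{l'}'/M_{l'})$ over the pairs, working from the two ends toward $\pi_i$. Each factor integrates to at most $1$. On bad fibers, factor $l$ is at most $e^{-k/(160r)}$. Factor $j$ integrates to $\int F_{j,i}/M_j$. Summing over $i$, $j$ and $l$, all bad fibers together have mass at most $r^2e^{-k/(160r)}$.

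On every other fiber, the deficiency has dropped by at least $k/80-k/160=k/160$. The induction hypothesis bounds the mean of $\Phi$ there by $(a-1)\zeta$. Adding the three contributions gives $\mathbb E\Phi\le a\zeta$. ∎

### D. Information needed for one loop

Let $J$ consist of the first $r$ columns of the $k\times k$ identity matrix. Put $\delta=10^{-10}/k$ and
$$\mathcal T=\big\{g\in\mathrm U(k):\ \|(I-(1-\delta)g)^{-1}J\|_F^2\le10^8r/\delta\big\}.$$

**Proposition IV.5.** *Let $U_1,\dots,U_r$ be independent and uniform. Let $\Pi$ be a random variable with finitely many values, given which the $U_j$ remain independent. Suppose that $\Pi$ determines measurable sets $\mathcal V_j\subset\mathrm U(k)$ such that*

1. *$g\in\mathcal T$ whenever $U_j\in\mathcal V_j$ for all $j$, and*
2. *$\Pr[U_j\in\mathcal V_j\text{ for all }j]\ge1/2$.*

*Then the mutual informations, in nats, satisfy $\sum_jI(\Pi;U_j)\ge k^2/(10^4r)$.*

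*Proof.* We first show that
$$\mathbb E[\omega_{s_1}(g)\mathbf 1_{\mathcal T}(g)]\le31k^{-3}. \tag{9}$$

Suppose that $g$ has no eigenvalue within $k^{-3}$ of $1$, and put $s=1-k^{-4}/2$. Every eigenvalue $\lambda$ satisfies $|1-s\lambda|\le(1+1/k)|1-s_1\lambda|$. Hence $\omega_{s_1}(g)\le4e^2k^{-3}\omega_s(g)$. These matrices contribute at most $30k^{-3}$.

Suppose instead that $g\in\mathcal T$ has such an eigenvalue, with unit eigenvector $v$. Multiply the matrix in the definition of $\mathcal T$ by $v^*$. Since $|1-(1-\delta)\lambda|\le2\delta$,
$$\|v^*J\|^2\le(2\delta)^2\,10^8r/\delta=0.04\,r/k .$$
Given the spectrum, $v$ is uniform, so $\|v^*J\|^2$ has the $\mathrm{Beta}(r,k-r)$ law. The displayed event has conditional probability at most
$$\binom{k-1}{r}(0.04\,r/k)^r\le(0.04e)^r\le k^{-3}.$$
As $\omega_{s_1}$ depends only on the spectrum and has mean $1$, (9) follows.

Now put $L=k^2/(1000r)$, and assume that $\sum_jI(\Pi;U_j)<L/10$. Let $f_j$ be the density of $U_j$ given $\Pi$. The negative part of $\log f_j(U_j)$ has mean at most $1$. Markov's inequality gives
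$$\Pr[f_j(U_j)>e^L\text{ for some }j]\le(L/10+r)/L\le1/8 .$$

Let $\mathcal W_j=\mathcal V_j\cap\{f_j\le e^L\}$. Call a value of $\Pi$ *heavy* if, given this value, $\prod_j\mathcal W_j$ has probability at least $1/8$. Let $\mathcal E$ be the event that $\Pi$ is heavy and $U_j\in\mathcal W_j$ for all $j$. Then $\Pr[\mathcal E]\ge1/2-1/8-1/8=1/4$.

For a heavy value, the functions $F_j=e^{-L}f_j\mathbf 1_{\mathcal W_j}$ satisfy $\prod_j\int F_j\ge e^{-k^2/1000}/8$. Applying Proposition IV.4 and averaging over $\Pi$,
$$\mathbb E[\omega_{s_1}\mathbf 1_{\mathcal E}]\ge\tfrac1{30}\mathbb E[\min\{\omega_{s_0},1\}\mathbf 1_{\mathcal E}]-k^{-3}.$$
Schur orthogonality for the exterior powers gives $\mathbb E|\det(I-s_0g)|^2\le k+1$. So $\omega_{s_0}\ge1/(20k^2)$ outside an event of probability at most $1/8$. The right side above is therefore at least $1/(4800k^2)-k^{-3}$. Since $g\in\mathcal T$ on $\mathcal E$, this contradicts (9) for large $k$. ∎

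### E. Reduction to Distributed Support Vector Machines

A finite family of vectors $v_i$ in the unit ball of $\mathbb R^{d'}$ is *$\rho$-feasible* if some $x^\circ$ satisfies $\|x^\circ\|\le\rho$ and $\langle v_i,x^\circ\rangle\ge1$ for all $i$.

**Lemma IV.6.** *Let $R\ge4$, $C=R^2/\varepsilon$, $1\le\rho\le\kappa/32$ and $d'<d$. Suppose that $r$ nodes hold a $\rho$-feasible family. Without communication, they can build an admissible SVM instance with four fixed samples and two samples for each $v_i$. Given shares of any $\varepsilon$-solution, in which the shares of all other nodes are public, they can publish a vector $\hat x$ with*
$$\langle v_i,\hat x\rangle\ge1\ \text{ for all }i,\qquad\|\hat x\|\le25\rho ,$$
*using $O(rd'\log(rd'\rho))$ bits in total.*

*Proof.* By shrinking the $v_i$, and undoing this scaling before publication, we may assume that $\rho=\kappa/32$. Put $\sigma=8\varepsilon$. For each vector $o$ among
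$$(\tfrac12,0),\qquad(-\tfrac14,0),\qquad\tfrac12(1-\sigma,v_i),$$
padded with zeros, create the samples $(o,+1)$ and $(-o,-1)$. By symmetry and convexity, $P(w,b)\ge P(w,0)$.

Write the first $d'+1$ coordinates of $w$ as $(2t,2x)$, and let $\Delta_i=(1-(1-\sigma)t-\langle v_i,x\rangle)_+$. Since $(1-t)_++(1+t/2)_+\ge\frac32+\frac12|t-1|$,
$$P(w,b)\ge\tfrac12\|w\|^2+3C+C|t-1|+2C\sum_i\Delta_i. \tag{10}$$
The choice $t=1$, $x=\sigma x^\circ$ gives $P^*\le3C+2+R^2/8\le3C+R^2/4$. By (10), the instance is admissible.

An $\varepsilon$-solution has $P\le3C+4R^2$. By (10), it satisfies $\|x\|\le\sqrt2R$ and $|t-1|+\Delta_i\le4\varepsilon$. Hence $\langle v_i,x\rangle\ge4\varepsilon$. The vector $x/(4\varepsilon)$ thus satisfies all the inequalities and has norm at most $12\rho$.

Each of the $r$ nodes publishes its share of this vector, rounded to a grid of mesh $1/\lceil r\sqrt{d'}\rceil$ and reduced modulo $\lceil30\rho\rceil$. This determines the vector up to an error of norm at most $1/2$. Twice the resulting approximation is the required $\hat x$. ∎

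**Theorem IV.7.** *There are absolute constants $c,\mathcal B_0>0$ with the following property. Let $R\ge4$, $\varepsilon\le1/8$, $C=R^2/\varepsilon$ and*
$$\mathcal B=\min\{d^2,\kappa\sqrt d,\kappa^2\}\ge\mathcal B_0 .$$
*Then, for some $n=O(\min\{d,\kappa^2\})$, every correct protocol on a network with $m\ge5\log_2\mathcal B$ nodes has cost at least $c\,\mathcal B/\log^9\mathcal B$.*

*Proof.* The integers $k$ and $q$ are chosen at the end. Only $r$ nodes receive data.

*The linear systems.* There are $q$ independent blocks. In each block, node $j$ holds an independent uniform $U_j\in\mathrm U(k)$. The unknowns are $Y_0,\dots,Y_{r-1}\in\mathbb C^{k\times r}$, and node $j$ holds the $j$-th of the equations
$$Y_j-U_jY_{j-1}=0\quad(1\le j<r),\qquad Y_0-(1-\delta)U_rY_{r-1}=J. \tag{11}$$
The solution has $Y_0=(I-(1-\delta)g)^{-1}J$. Expanding in a Neumann series and using $\mathbb Eg^i=0$ for $i\ne0$ gives $\mathbb E\|Y_j\|_F^2\le r/\delta$.

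Let $Y\in\mathbb R^{2qkr^2}$ list the solutions of all blocks, and put $Z=qr^2/\delta$. With probability at least $0.99$, $\|Y\|^2\le100Z$. In real coordinates, the equations read $\langle\alpha_i,Y\rangle=\beta_i$, with $\|\alpha_i\|^2\le2$ and $\beta_i\in\{0,1\}$.

*The inequalities.* Put $B=r\sqrt{2k/\delta}$. In the variables $(\mu,\vartheta,x)\in\mathbb R^{d'}$, where $d'=2qkr^2+2$, consider
$$\tfrac12\big(\mu\pm(\langle\alpha_i,x\rangle-\beta_i\vartheta)\big)\ge1,\qquad\tfrac12(\vartheta/B-\mu)\ge1. \tag{12}$$
All coefficient vectors lie in the unit ball, and $(2,4B,4BY)$ is a solution. So, when $\|Y\|^2\le100Z$, the family is $\rho$-feasible with
$$\rho=41B\sqrt Z,\qquad\rho^2=O(r^4qk^3).$$

Run the protocol on the instance of Lemma IV.6, and then publish $\hat x=(\mu,\vartheta,x)$. The shared randomness can be fixed so that the conclusion of that lemma holds with probability at least $0.66$ over the matrices.

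Let $\Pi$ consist of all bits sent by the $r$ nodes, including the published ones. It determines all messages and shares of the other nodes. The set of inputs that produce a given $\Pi$ is a product set. Given $\Pi$, the inputs of the $r$ nodes are therefore independent, and so are the $r$ matrices of any one block.

*Certifying the blocks.* On success, (12) gives $\vartheta\ge4B$. The vector $\hat Y=x/\vartheta$ then satisfies each real equation within $1/B$, and
$$\|\hat Y\|^2\le(25\rho/4B)^2\le10^5Z .$$

Call a block *eligible* if its part of $\hat Y$ has squared norm at most $10^7r^2/\delta$. If $\vartheta=0$, no block is eligible. For an eligible block, let $\mathcal V_j$ be the set of matrices $U_j$ for which $\hat Y$ satisfies the $j$-th equation of (11) with Frobenius error at most $\sqrt{2kr}/B=\sqrt{\delta/r}$. For other blocks, let $\mathcal V_j$ be empty.

Suppose that $U_j\in\mathcal V_j$ for all $j$. Adding the $r$ errors gives
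$$\|(I-(1-\delta)g)\hat Y_0-J\|_F\le\sqrt{r\delta},\qquad\|\hat Y_0\|_F\le\min_j\|\hat Y_j\|_F+\sqrt{r\delta}.$$
Here $\min_j\|\hat Y_j\|_F^2\le10^7r/\delta$, and $\|(I-(1-\delta)g)^{-1}\|\le1/\delta$. Hence $\|Y_0\|_F\le(10^{7/2}+2)\sqrt{r/\delta}$, so $g\in\mathcal T$. This is condition 1 of Proposition IV.5.

On success, at least $99\%$ of the blocks are eligible and have $U_j\in\mathcal V_j$ for all $j$. By averaging, condition 2 holds for at least a quarter of the blocks. All $qr$ matrices are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. Therefore
$$\text{the maximal length of }\Pi\text{ is at least }\frac{qk^2}{4\cdot10^4\,r}. \tag{13}$$

*Choice of parameters.* Replace $d$ by $\min\{d,\lfloor\kappa^2\rfloor\}$, and put $\kappa_1=\min\{\kappa,d^{3/2}\}$. Then $\kappa_1^{2/3}\le d\le\kappa_1^2$ and $\mathcal B/2\le\kappa_1\sqrt d\le\mathcal B$. With $\lambda=\log\kappa_1$, choose
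$$k=\max\Big\{\lceil\lambda^2\rceil,\Big\lfloor\frac{\kappa_1}{\lambda^4\sqrt d}\Big\rfloor\Big\},\qquad q=\Big\lfloor\min\Big\{\frac d{\lambda^3k},\frac{\kappa_1^2}{\lambda^5k^3}\Big\}\Big\rfloor .$$

For large $\mathcal B_0$, we have $k\le\kappa_1^{2/3}/\lambda^4$. This gives $q\ge1$, $r=O(\lambda)$ and $r\le5\log_2\mathcal B\le m$. Moreover, $d'=O(d/\lambda)$ and $\rho^2=O(\kappa_1^2/\lambda)$, so Lemma IV.6 applies. Publication takes $O(qkr^3\lambda)$ bits, which is $o(qk^2/r)$ because $k\ge\lambda^2$.

Finally, $\kappa_1/(2\lambda^4\sqrt d)\le k\le2\lambda^2\kappa_1/\sqrt d$, and hence $qk^2\ge\kappa_1\sqrt d/(4\lambda^7)$. By (13), on some input the $r$ nodes send $\Omega(\mathcal B/\lambda^8)$ bits during the protocol itself. One of them sends $\Omega(\mathcal B/\lambda^9)$ bits. ∎

**Remark 1 (hard margin).** Suppose that the data are separable with margin $\gamma$, and that a point with all $h_i(z)\le0$ and $\|w\|\le2/\gamma$ is required. Both theorems hold with $\kappa=1/\gamma$, under the same conditions on $m$ and $\mathcal B$. For the upper bound, take $R=1/\gamma$, $\varepsilon=1/8$ and $C=8R^2$. An $\varepsilon$-solution has all $h_i\le1/8$ and $\|w\|^2\le9R^2/8$, so it suffices to multiply it by $8/7$. For the lower bound, scale so that $\rho=1/\gamma$, and use the samples $(v_i,+1)$ and $(-v_i,-1)$ in Lemma IV.6.

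**Remark 2 (quadratic objectives).** Let $F$ be the sum of the squared errors in (11) over all blocks. It is a sum of $r$ local convex quadratics in $d=2qkr^2$ variables, with $F(0)=qr$ and minimum $0$. The linear part of (11) has norm at most $2$, and its inverse has norm at most $2r/\delta$. So $F$ has condition number at most $\chi=(4r/\delta)^2$.

A point with $F\le F(0)/\chi$ can be published as a vector $\hat Y$ with $F(\hat Y)\le q\delta^2/(8r)$. Then $\|\hat Y-Y\|^2\le qr/2$. When $\|Y\|^2\le100Z$, at least $98\%$ of the blocks are certified as above, and (13) follows again. Thus, for large $k\ge\log^2d$, finding such a point takes $\Omega(d\sqrt\chi/\log^4\chi)$ bits in total. Up to logarithms, this is what accelerated gradient descent sends.

## V. Conclusions

On networks with at least $5\log_2\mathcal B$ nodes and shared randomness, and for $R\ge4$ and $\varepsilon\le1/8$, the worst-case cost of training a distributed SVM is $\mathcal B=\min\{d^2,\kappa\sqrt d,\kappa^2\}$ bits per node, up to logarithmic factors. For $d\ge\kappa^{2/3}$, this cost is attained by a discretized primal-dual gradient flow with scalar messages. Below that dimension it is attained by cutting planes. The lower bound uses the independence of logarithmically many inputs and does not cover a fixed number of nodes, such as two. The number of rounds and the local computation have not been optimized.

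## References

[1] P. Bansode, S. Bahadure and N. Singh, "Primal-dual gradient flow algorithm for distributed support vector machines," arXiv:1807.08684, 2018.

[2] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, 1995.

[3] P. A. Forero, A. Cano and G. B. Giannakis, "Consensus-based distributed support vector machines," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[5] Y. Jin, L. Huang and J. Li, "SVM via saddle point optimization: New bounds and distributed algorithms," arXiv:1705.07252, 2017.

[6] Y. Liu, H. Ding, Z. Huang and J. Xu, "Distributed and robust support vector machine," *ISAAC*, 2016.

[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NIPS*, 2015.

[8] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

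[9] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[10] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[11] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[12] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.

[13] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[14] W. T. Gowers and E. Viola, "Interleaved group products," *SIAM J. Comput.*, vol. 48, 2019.

[15] K. L. Clarkson, E. Hazan and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, 2012.

[16] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Variance reduction for matrix games," *NeurIPS*, 2019.

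[17] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[18] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

[19] Y. V. Fyodorov and B. A. Khoruzhenko, "On absolute moments of characteristic polynomials of a certain class of complex random matrices," *Comm. Math. Phys.*, vol. 273, 2007.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
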